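# The Loss in Kishi's Existence Theorem for Separately Continuous Kernels

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction

Let $G$ be a positive continuous kernel, symmetric or not, on a compact space $E$. Kishi's existence theorem [7] provides a measure whose potential is at least $1$ on $E$ and at most $1$ on its support. M. Yamasaki [12] extended it to problems with linear constraints by combining a fixed point theorem with duality theorems in paired spaces. These two tools have different scopes. The linear program of [12], §7, makes sense for every bounded *separately* continuous kernel, while the fixed point argument uses joint continuity. We ask how much of the existence theorem remains in the larger class.

Let $G$ be separately continuous and $1\le G\le R$. Denote by $c(G)$ the infimum of the numbers $C$ for which some measure has potential at least $1$ on $E$ and at most $C$ on its support. Denote by $1/w(G)$ the value of the linear program, that is, the infimum of the masses of the measures with potential at least $1$ on $E$. For $1\le w\le R$, let $c(R,w)$ be the supremum of $c(G)$ over all such kernels with $w(G)=w$, on all compact Hausdorff spaces. We show that

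$$\tfrac16\min\{w,\ R/w,\ R^{1/3}\}\ \le\ c(R,w)\ \le\ \min\{w,\ R/w,\ 7R^{2/5}\}. \tag{1}$$

This determines $c(R,w)$ within a factor $6$ when $w\le R^{1/3}$ or $w\ge R^{2/3}$. In the latter range, up to this factor, nothing survives of the existence theorem beyond what the linear program gives at once. In the middle range a gap remains. For the powers of a fixed kernel, however, the exponent $1/3$ is exact: always $c(G^t)=O(R^{t/3})$, with a constant depending on $G$, and an explicit kernel attains this order.

The closest earlier results belong to game theory, where $c(G)$ measures the quality of the best symmetric, relative, well-supported approximate equilibrium (cf. [2] for finite games). Y. J. Levy [8] deduced from a three-player example of R. S. Simon and G. Tomkowicz [10] that a game with bounded separately continuous payoffs may lack $\varepsilon$-equilibria for small $\varepsilon$. Our concern is the size of the loss for a single kernel. The method of [3] adapts to give the upper bound $R^{1/2}$; we know of no earlier bound of smaller order, nor of a lower bound growing with $R$.

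The bounds $w$ and $R/w$ are obtained in §3. The main example is constructed in §4 and is shown to be extremal for powers in §5. The bound $7R^{2/5}$ is proved in §6. In §7 we return to Problems I and II of [12].

## § 2. Preliminaries

Throughout, $E$ is a non-empty compact Hausdorff space, and a *kernel* is a separately continuous function $G$ on $E\times E$ with $1\le G\le R<\infty$. Measures are non-negative Radon measures unless called signed, and spaces of measures carry the vague topology. We write $P$ for the set of probability measures, $S\mu$ for the support of $\mu$, and $\varepsilon_u$ for the unit mass at $u$. Put

$$G\mu(u)=\int G(u,v)\,d\mu(v),\qquad G(\lambda,v)=\int G(u,v)\,d\lambda(u).$$

The first lemma is due to I. Glicksberg [5].

LEMMA 1. *For all signed measures $\lambda$ and $\mu$, the functions $G\mu$ and $G(\lambda,\cdot)$ are continuous, and $\int G\mu\,d\lambda=\int G(\lambda,\cdot)\,d\mu$.*

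This common value is written $G(\lambda,\mu)$. The lemma shows that $\mu\mapsto G\mu$ is continuous into $C(E)$ with its weak topology, which is the requirement on a linear program in [12], §4. The quantities of §1 are

$$c(G)=\inf_{\mu\ne0}\frac{\max_{S\mu}G\mu}{\min_E G\mu},\qquad w(G)=\sup_{\mu\in P}\min_E G\mu .$$

Both lie in $[1,R]$.

LEMMA 2. *Let $\mathscr C$ be a non-empty convex set of measures and $a$ a real number. If no $\mu\in\mathscr C$ satisfies $G\mu>a$ on all of $E$, then there is $\lambda\in P$ with $G(\lambda,\mu)\le a$ for every $\mu\in\mathscr C$.*

PROOF. The convex set $\{G\mu;\ \mu\in\mathscr C\}$ does not meet the open convex set $\{f\in C(E);\ f>a\}$. So a non-zero signed measure $\lambda$ satisfies $G(\lambda,\mu)\le\int f\,d\lambda$ whenever $\mu\in\mathscr C$ and $f>a$. Since any non-negative continuous function may be added to $f$, we have $\lambda\ge0$. Normalize $\lambda$ and let $f$ decrease to $a$.

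LEMMA 3. *Given a measure $\mu$ and $\varepsilon>0$, there is a measure $\mu'$ of the same mass, supported by a finite subset of $S\mu$, such that $|G\mu'-G\mu|<\varepsilon$ on $E$.*

PROOF. The measures of this mass supported by finite subsets of $S\mu$ form a convex set whose closure contains $\mu$. By Lemma 1, $G\mu$ lies in the weak closure of their potentials. The weak and uniform closures of a convex subset of $C(E)$ agree.

LEMMA 4. *Every measure $\eta$ satisfies $c(G)\,\eta(E)^2\le4G(\eta,\eta)$.*

PROOF. We may take $\eta\in P$. Let $\eta'$ be its restriction to the closed set where $G\eta\le2G(\eta,\eta)$. Markov's inequality gives $\eta'(E)\ge1/2$. Hence $G\eta'\ge1/2$ on $E$, while $G\eta'\le2G(\eta,\eta)$ on $S\eta'$.

## § 3. Estimates by the value of the program

The next argument is a multiplicative form of the distinction between low and high payoffs in [3].

PROPOSITION 1. *For every kernel, $c(G)\le\min\{w(G),\ R/w(G)\}$.*

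PROOF. Write $w=w(G)$. Since $G\mu\le R$ for all $\mu\in P$, the definitions give $c(G)\le R/w$.

By Lemma 2 there is $\lambda\in P$ with $G(\lambda,\cdot)\le w$. Lemma 3, applied to the kernel $G(v,u)$, replaces it by a finitely supported $\lambda'\in P$ with $G(\lambda',\cdot)\le w+\varepsilon$. Kishi's theorem on the finite space $S\lambda'$ gives a measure $\mu$ on that space with $G\mu\ge1$ on $S\lambda'$ and $G\mu\le1$ on $S\mu$. Then

$$1\le G(\lambda',\mu)\le(w+\varepsilon)\mu(E).$$

Consequently $G\mu\ge\mu(E)\ge1/(w+\varepsilon)$ on $E$, and $c(G)\le w+\varepsilon$ for every $\varepsilon>0$.

## § 4. A kernel with four values

In this section $E$ consists of an isolated point $o$ and three disjoint convergent sequences with their limits:

$$E=\{o\}\cup\{x_n,\ y_n,\ z_n;\ n=0,1,2,\dots,\infty\}.$$

Each point other than $o$ has a *letter* and an *index*. We define $k:E\times E\to\{0,1,2,3\}$ in two steps.

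First, let $u$ have index $m$ and $v$ index $n$. If both are finite and $|m-n|\le1$, read $k(u,v)$ from the table, whose triples refer to $m=n-1,\ n,\ n+1$ in this order. For all other $m,n$ put $k(u,v)=3$. The row and column of $o$ apply to all indices, including $\infty$.

| $u\backslash v$ | $x_n$ | $y_n$ | $z_n$ | $o$ |
|---|---|---|---|---|
| $x_m$ | 2, 1, 0 | 0, 0, 0 | 0, 0, 0 | 3 |
| $y_m$ | 2, 1, 1 | 1, 1, 1 | 0, 0, 2 | 2 |
| $z_m$ | 3, 3, 3 | 1, 1, 1 | 0, 1, 2 | 1 |
| $o$ | 2 | 2 | 0 | 1 |

Second, make the following changes, all of which involve $z_0$:

$$k(z_0,z_n)=0\quad(1\le n\le\infty),\qquad k(z_0,o)=0,\qquad k(o,z_0)=2 .$$

With one variable fixed, $k$ is eventually constant along each of the three sequences and takes the same value at the limit. Thus $k$ is separately continuous.

The table favors a step forward along the $x_n$ and a step backward along the $z_n$, and the changes connect $o$ to the start of the sequences. The device of a forward path bordered by a backward flow comes from the Brouwer maps of [6]. The next lemma says that, in this infinite table, no closed set is dominating in the ordinal sense of Scarf [9], and that five rows always suffice to show it.

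LEMMA 5. *For every non-empty closed set $S\subset E$ there are a point $u\in E$ and a non-empty set $W\subset S$ of at most five points such that*

$$k(u,v)<a(v):=\max_{u'\in W}k(u',v)\qquad\text{for all } v\in S. \tag{2}$$

PROOF. If $S=\{o\}$, take $W=S$ and $u=z_0$. Otherwise let $l$ and $h$ be the least and greatest indices in $S$. Let $W$ consist of

- one point of $S$ with index $l$;
- for each letter occurring in $S$, the point of $S$ with that letter and the greatest index;
- the point $o$, if $o\in S$.

The greatest indices exist because $S$ is closed. In particular $W$ contains a point with index $h$. The definition of $k$ gives the following bounds at points of $S$.

(a) $a(y_n)\ge1$ and $a(z_n)\ge1$.

(b) If $o\in S$, then $a(o)\ge1$, and $a\ge2$ at the points $x_n$, $y_n$ and $z_0$.

(c) $a(o)\ge2$ if the letter $y$ occurs, and $a(o)=3$ if $x$ occurs.

(d) If $l<\infty$, then $a(x_n)\ge\min\{3,\ n-l+1\}$.

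(e) If $h<\infty$, then $a=3$ at every point with index at most $h-2$.

*Case 1: neither $x$ nor $y$ occurs, and $S\ne\{z_0\}$.* Take $u=z_0$. At $o$ and at $z_n$ with $n\ge1$ we have $k(u,v)=0<a(v)$. The set $W$ contains $o$ or some $z_m$ with $m\ge1$, so $k(u,z_0)=1<2\le a(z_0)$.

*Case 2: $x$ or $y$ occurs, and $h=\infty$ or $h\ge l+3$.* Take $u=o$. The points of $W$ with indices $l$ and $h$ give $a=3$ at each of the points $x_n$, $y_n$, $z_0$ of $S$, and there $k(u,v)=2$. At $z_n$ with $n\ge1$ use (a), and at $o$ use (c).

In the remaining cases $h$ is finite and $h\le l+2$. Put $j=\max\{h-1,0\}$. Every index in $S$ differs by at most $1$ from $l+1$, and also from $j$.

*Case 3: $o\notin S$.* This includes $S=\{z_0\}$. Take $u=x_{l+1}$. On $S$ we have $k(u,y_n)=k(u,z_n)=0$ and $k(u,x_n)=n-l$, so (a) and (d) give (2).

*Case 4: $o\in S$, $x$ occurs, and $z$ does not.* Take $u=y_{l+1}$. Then $k(u,v)=2$ at $o$ and at $x_{l+2}$, where $a=3$ by (c) and (d). At the other points of $S$ we have $k(u,v)=1$, and (b) applies.

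*Case 5: $o\in S$, and both $x$ and $z$ occur.* Take $u=y_j$. We have $k(u,o)=2<a(o)$ by (c) and $k(u,y_n)=1<a(y_n)$ by (b). Since $W$ contains a point with letter $z$, we have $k(u,x_n)\le2<3=a(x_n)$. Finally $k(u,z_n)$ is $2$ for $n=h-2$ and $0$ for the other indices in $S$, so (e) and (a) apply.

*Case 6: $o\in S$, $y$ occurs, and $x$ does not.* Take $u=z_j$. At $o$ and at $y_n$ we have $k(u,v)\le1<a(v)$ by (c) and (b). Next, $k(u,z_n)$ equals $0,1,2$ for $n=j+1,\ j,\ j-1$. The first value is covered by (a) and the last by (e). It remains to see that $a(z_j)\ge2$. For $j=0$ this is (b). For $j\ge1$, the set $W$ contains $y_{j+1}$ or $z_{j+1}$, and either gives the value $2$.

These cases exhaust all possibilities.

THEOREM 1. *For $\rho\ge1$, the kernel $G_\rho=\rho^{k}$ satisfies*

$$1\le G_\rho\le\rho^3,\qquad w(G_\rho)=\rho^2,\qquad \rho/5\le c(G_\rho)\le\rho .$$

PROOF. The inequalities $k(o,\cdot)\le2\le k(\cdot,x_\infty)$ give $w(G_\rho)=\rho^2$, and Proposition 1 gives $c(G_\rho)\le\rho$.

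Let $\mu\ne0$ and apply Lemma 5 to $S=S\mu$. Since $k$ is integer-valued,

$$\rho\,G_\rho(u,v)\le\sum_{u'\in W}G_\rho(u',v)\qquad(v\in S\mu).$$

Integration with respect to $\mu$ yields $\rho\,G_\rho\mu(u)\le5\max_{S\mu}G_\rho\mu$.

COROLLARY. *For $1\le w\le R$ we have $c(R,w)\ge\frac16\min\{w,\ R/w,\ R^{1/3}\}$.*

PROOF. Let $\rho$ be this minimum. If $w\ge\rho^2$, use the kernel $G=w\rho^{-2}G_\rho$. It takes values in $[1,w\rho]\subset[1,R]$, and it has $w(G)=w$ and $c(G)\ge\rho/5$.

If $\rho\le w<\rho^2$, adjoin an isolated point $e$ to $E$. Extend $G_\rho$ to a kernel $G$ by setting $G(e,v)=w$ for all $v\in E\cup\{e\}$ and $G(u,e)=1$ for $u\in E$. Then $1\le G\le R$, and the row of $e$ and the column of $x_\infty$ show that $w(G)=w$.

Suppose $\mu=\mu'+b\varepsilon_e$, with $\mu'$ on $E$, satisfies $G\mu\le1$ on $S\mu$. Then $b\le1/w\le1/\rho$. By Theorem 1, or trivially if $\mu'=0$, some $u\in E$ has $G\mu'(u)\le5/\rho$. Hence $G\mu(u)\le6/\rho$, and $c(G)\ge\rho/6$.

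## § 5. Powers of a kernel

The kernels $G_\rho$ are the pointwise powers of one kernel. No other choice of that kernel gives an exponent larger than $1/3$. In this section and the next we use an idea from Dung's construction of the grounded extension [4]: a point is admitted once all its opponents have been ruled out by points admitted earlier.

THEOREM 2. *For every kernel $G$ with $1\le G\le R$ there is an integer $n$, depending on $G$, such that*

$$c(G^t)\le nR^{t/3}\qquad\text{for all } t>0 .$$

*For each $R\ge1$ there is such a kernel with $c(G^t)\ge R^{t/3}/5$ for all $t>0$.*

PROOF. Put $\rho=R^{1/3}$. The second assertion is Theorem 1, because $(G_\rho)^t=G_{\rho^t}$.

For the first, we choose points $u_1,u_2,\dots$ successively. When $u_1,\dots,u_r$ have been chosen ($r\ge0$), let

$$N_r=\{v\in E;\ G(v,u_i)\le\rho^2\ \text{ for } 1\le i\le r\}.$$

If possible, choose $u_{r+1}$ so that

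$$G(u_{r+1},u_i)\le\rho\quad(1\le i\le r),\qquad G(u_{r+1},v)\le\rho^2\quad(v\in N_r). \tag{3}$$

Suppose that the process never stops, and let $u$ be a cluster point of the sequence. Continuity in the first variable gives $G(u,u_i)\le\rho$ for every $i$. Continuity in the second then gives $G(u,u)\le\rho$. The measure $\varepsilon_u$ shows that $c(G^t)\le\rho^t$.

Suppose now that it stops after $r$ points. For $i\le j\le r$ we have $u_j\in N_{j-1}\subset N_{i-1}$, so that $G(u_i,u_j)\le\rho^2$. For $j<i\le r$ we have $G(u_i,u_j)\le\rho$. Thus $u_1,\dots,u_r$ all belong to $N_r$.

As (3) cannot be met, the open sets $\{G(\cdot,u_i)>\rho\}$ with $i\le r$ and $\{G(\cdot,v)>\rho^2\}$ with $v\in N_r$ cover $E$. Let $v_1,\dots,v_s\in N_r$ be the points of the second kind used in a finite subcover, and put

$$\mu=\rho^{-t}\sum_{i=1}^r\varepsilon_{u_i}+\rho^{-2t}\sum_{j=1}^s\varepsilon_{v_j}.$$

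Then $G^t\mu\ge1$ on $E$. On $N_r$, which contains $S\mu$,

$$G^t\mu\le r\rho^{-t}\rho^{2t}+s\rho^{-2t}\rho^{3t}=(r+s)\rho^t .$$

The numbers $r$ and $s$ do not depend on $t$.

## § 6. A uniform estimate

The preceding proof gives no control of $r+s$. To obtain an absolute constant we admit measures instead of points, and allow each of them a small exceptional set.

Fix a kernel $G$ and put

$$c=c(G),\qquad T=R^{4/5},\qquad \delta=\frac{T}{2R}\le\frac12,\qquad \tau=\frac{T^2}{4R}.$$

Let $Q$ be the compact convex set of measures of mass at most $1$. For $\zeta\in Q$ let $N(\zeta)$ be the closed set $\{u;\ G\zeta(u)\le T\}$. For $X\subset Q$ define

$$X^\perp=\{\lambda\in Q;\ \lambda(E\setminus N(\zeta))\le\delta\ \text{ for every }\zeta\in X\}.$$

This set is convex and contains $0$. It is also compact, since the mass of an open set is a lower semicontinuous function of the measure.

The operation $X\mapsto X^\perp$ reverses inclusions, so $X\mapsto X^{\perp\perp}$ preserves them. An order-preserving map of a complete lattice has a least fixed point [11]. Let $H$ be the least subset of $Q$ with $H^{\perp\perp}=H$. Then $H$ is compact and convex and contains $0$. Since $H^\perp$ is also a fixed point,

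$$H\subset H^\perp. \tag{4}$$

LEMMA 6. *Let $\zeta\in H$, and let $\lambda\in P$ satisfy $G(\lambda,\cdot)\le\tau$ on $N(\zeta)$. Then $\lambda\in H$ and $\lambda(N(\zeta))\ge1/2$.*

PROOF. Take $\sigma\in H^\perp$ and let $\sigma'$ be its restriction to $N(\zeta)$. The rest of $\sigma$ has mass at most $\delta$, so

$$G\sigma\le G\sigma'+R\delta=G\sigma'+T/2 .$$

By Lemma 1, $\int G\sigma'\,d\lambda\le\tau$. Therefore

$$\lambda(E\setminus N(\sigma))\le\lambda\{G\sigma'>T/2\}\le2\tau/T=\delta .$$

This proves $\lambda\in H^{\perp\perp}=H$. By (4), $\lambda(E\setminus N(\zeta))\le\delta\le1/2$.

LEMMA 7. *Let $\zeta\in H$ and $0<\varepsilon<1/2$. There are $\zeta'\in H$ and a measure $\mu$, supported by a finite subset of $N(\zeta)$, such that*

$$1-2\varepsilon\le G\mu\le\frac{16}{c}\,G\zeta'+\frac R\tau+\varepsilon\qquad\text{on } E. \tag{5}$$

PROOF. Write $N=N(\zeta)$ and consider the convex set

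$$\mathscr C=\Big\{\frac{16}{c}\,\zeta'|_N+\frac1\tau\,\nu|_N;\ \ \zeta'\in H,\ \nu\in Q\Big\}.$$

By Lemma 3 it is enough to find a member of $\mathscr C$ whose potential exceeds $1-\varepsilon$ everywhere.

If there is none, Lemma 2 gives $\lambda\in P$ with $G(\lambda,\mu)\le1-\varepsilon$ for all $\mu\in\mathscr C$. The choices $\zeta'=0$ and $\nu=\varepsilon_v$ with $v\in N$ show that $G(\lambda,\cdot)\le\tau$ on $N$. By Lemma 6 we may then choose $\zeta'=\lambda$ and $\nu=0$. Lemma 4 gives

$$1-\varepsilon\ge\frac{16}{c}\,G(\lambda,\lambda|_N)\ge\frac{16}{c}\,G(\lambda|_N,\lambda|_N)\ge4\lambda(N)^2\ge1,$$

which is impossible.

These measures are now combined by a partition of unity, as in Browder's fixed point theorem [1].

THEOREM 3. *Every kernel with $1\le G\le R$ satisfies $c(G)\le7R^{2/5}$.*

PROOF. Fix $0<\varepsilon<1/2$. For each $\zeta\in H$ take $\zeta'$ and $\mu$ from Lemma 7. Since $S\mu$ is a finite subset of $N(\zeta)$, the set

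$$U=\{\sigma\in H;\ G\sigma<T+\varepsilon\ \text{ on } S\mu\}$$

is an open neighborhood of $\zeta$ in $H$. Finitely many such sets $U_1,\dots,U_n$ cover $H$. Denote their associated measures by $\zeta_i'$ and $\mu_i$, and let $\beta_1,\dots,\beta_n$ be a continuous partition of unity on $H$ with $\beta_i=0$ off $U_i$.

By Brouwer's theorem, the map $b\mapsto\big(\beta_i(\sum_j b_j\zeta_j')\big)_{i=1}^n$ of the standard simplex has a fixed point $b$. Put

$$\sigma=\sum_i b_i\zeta_i',\qquad \mu=\sum_i b_i\mu_i .$$

Averaging (5), we obtain

$$1-2\varepsilon\le G\mu\le\frac{16}{c}\,G\sigma+\frac R\tau+\varepsilon\qquad\text{on } E.$$

A point of $S\mu$ lies in some $S\mu_i$ with $\beta_i(\sigma)=b_i>0$. Then $\sigma\in U_i$, so $G\sigma<T+\varepsilon$ at that point. The definition of $c$ now gives

$$(1-2\varepsilon)c\le\frac{16(T+\varepsilon)}{c}+\frac R\tau+\varepsilon .$$

As $\varepsilon\to0$ this becomes $c\le16R^{4/5}/c+4R^{2/5}$. Hence $c\le(2+\sqrt{20})R^{2/5}<7R^{2/5}$.

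Proposition 1, the corollary of Theorem 1, and Theorem 3 together prove (1).

## § 7. Application to the existence theorems

Theorem 16 and Proposition 10 of [12] solve Problem I of that paper, and Theorem 17 solves Problem II, for a jointly continuous kernel $G$.

PROPOSITION 2. *Each of these three results, and the corollary of Theorem 17, becomes false if $G$ is only assumed to be bounded and separately continuous.*

PROOF. Take $G=G_\rho$ with $\rho>5$, so that $c(G)>1$.

In Problem I let $F$ be one point and $\Phi=f=g=1$. All the other hypotheses of Theorem 16 and Proposition 10 hold. A solution would consist of a measure $\mu$ and a number $\gamma\ge0$ with

$$G\mu+\gamma\ge1\ \text{ on } E,\qquad G\mu+\gamma\le1\ \text{ on } S\mu, \tag{6}$$

and with $\mu(E)=1$ if $\gamma>0$. These conditions force $\mu\ne0$, and (6) then gives $c(G)=1$, a contradiction.

In Problem II take $n=1$ and $h=f=t_1=1$. A solution would be a probability measure satisfying (6) for some real $\gamma$, which is excluded in the same way. This also disposes of the corollary.

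REMARK 1. The space of §4 is countable. The kernel $G_\rho$ is upper semicontinuous, and it is jointly continuous except at the nine pairs of limit points. Thus nine discontinuities already suffice for the loss in Theorem 1.

REMARK 2. We have not determined the order of $c(R,w)$ for $R^{1/3}<w<R^{2/3}$. Our results place $\sup_w c(R,w)$ between $R^{1/3}/5$ and $7R^{2/5}$. If the integer $n$ in Theorem 2 could be replaced by an absolute constant, the lower bound in (1) would have the right order for all $w$. We do not know whether this is so.
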